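\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,times,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\Ex{\mathop{\rm I\!E}\nolimits}
\def\Pr{\mathop{\rm I\!P}\nolimits}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{Nemirovski's Inequality on Large Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction.}

Let $X_1,\ldots,X_n$ be independent, centered, square integrable random vectors with sum $S_n$. In a Euclidean space their second moments add up to that of $S_n$. In an arbitrary finite-dimensional real normed space $(\B,\|\cdot\|)$, what remains of this identity is an inequality,
\begin{equation}
\label{Nem}
	\Ex \|S_n\|^2 \ \le \ K \sum_{i=1}^n \Ex \|X_i\|^2 .
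\end{equation}
We write $K(\B)$ for the smallest constant that works for all $n$ and all such $X_i$. Nemirovski \cite{Nem} proved that $K(\ell_r^d) \le C\min(r,\log d)$ for $2 \le r \le \infty$ and $d\ge2$. D\"umbgen, van de Geer, Veraar and Wellner \cite{DGVW} obtained explicit constants, for instance $K(\ell_\infty^d) \le 2e\log d - e$ for $d \ge 3$. For a general norm they deduced from John's theorem that $K(\B) \le \dim \B$, which cannot be improved.

So the dimension enters logarithmically for some norms and linearly for others. Is the logarithmic behavior a privilege of special norms, or does \textsl{every} normed space show it on a large subspace? Two examples indicate what may be expected.

\begin{example} \textbf{(Subspaces can help)} \
Although $K(\ell_1^d) = d$, Milman's form of Dvoretzky's theorem provides a subspace $E$ of $\ell_1^d$ with $\dim E \ge cd$ and $K(E) \le 4$.
\end{example}

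\begin{example} \textbf{(The logarithm has to stay)} \
\label{ex:infty}
By a theorem of Schechtman and Tomczak-Jaegermann \cite{ST}, every $m$-dimensional subspace $E$ of $\ell_\infty^d$ contains a $2$-isomorphic copy of $\ell_\infty^k$ with $k \ge c\sqrt m/(\log d\,\log\log d)$. Since $K(\ell_\infty^k)$ has order $\log k$, we get $K(E) \ge c\log m$ whenever $m \ge (\log d)^5$.
\end{example}

Thus we look for the largest $m$ such that every $d$-dimensional space has an $m$-dimensional subspace $E$ with $K(E) \le C\log m$. The best earlier results that we know of are the following.
\begin{quote}
(a) Dvoretzky's theorem gives $m = c\log d$.\\
(b) Alon and Milman \cite{AM} showed that there is always a subspace of dimension $m = \exp(c\sqrt{\log d})$ which is $2$-isomorphic to $\ell_2^m$ or to $\ell_\infty^m$. For this alternative their bound is optimal.\\
(c) Szarek and Tomczak-Jaegermann \cite{SzT} showed that for $\sqrt d\log d \le m \le d$ and any normed space $W$ with $\dim W \le cm/\sqrt d$, some $d$-dimensional space contains $W$ isometrically in each of its $m$-dimensional subspaces. One may take $W = \ell_1^k$.
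\end{quote}
This leaves the range between $\exp(c\sqrt{\log d})$ and roughly $\sqrt d$. Our main result determines the logarithm of the critical dimension up to a factor of order $\log\log\log d$.

\begin{theorem}
\label{thm:main}
For all sufficiently large $d$ the following statements hold.

\noindent
{\rm (i)} Every $d$-dimensional normed space has, for each integer $m$ with
$$
	2 \ \le \ m \ \le \ d^{\,1/(200\log\log d)} ,
$$
an $m$-dimensional subspace $E$ such that $K(E) \le C\log m$.

\noindent
{\rm (ii)} There is a $d$-dimensional normed space such that, for all $\alpha \in (0,1]$, every subspace $E$ of dimension $d^\alpha$ satisfies
$$
	K(E) \ \ge \ (\log d)^{(\alpha L - 1)/30} ,
	\quad\text{where}\quad
	L := \Bigl\lfloor \frac{\log\log d}{200\log\log\log d} \Bigr\rfloor .
$$
\end{theorem}

In particular, no fixed power of $\log d$ can be guaranteed once $\alpha$ is of larger order than $\log\log\log d/\log\log d$. The critical dimension is therefore $d^\alpha$ with
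$$
	\alpha \ = \ (\log\log d)^{-1+o(1)} .
$$
On the way we determine the size of the almost symmetric subspaces which every $d$-dimensional space must contain. Here the exponent is found up to a constant factor: the answer lies between $\lfloor d^{1/(21\log\log d)} \rfloor$ and $d^{7/\log\log d}$.

Section~\ref{sec:blocking} produces the symmetric subspaces. Section~\ref{sec:symm} extends Nemirovski's inequality to a class of symmetric norms and completes the argument for part~(i). Section~\ref{sec:tree} contains the two constructions which limit these results. In Section~\ref{sec:comp} we compare the various ranges of $m$, including $m = d/2$. The longer proofs are collected in Section~\ref{sec:proofs}. Throughout, $c$ and $C$ are positive universal constants whose values may change, and the $\epsilon_i$ are independent Rademacher variables. Numerical constants have not been optimized.

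\section{The geometric step: Blocking and concentration.}
\label{sec:blocking}

A norm on $\R^m$ is \textsl{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is \textsl{monotone}, i.e.\ it is a nondecreasing function of the moduli of the coordinates. A space is \textsl{$D$-symmetric} if it is within Banach-Mazur distance $D$ of $\R^m$ with a symmetric norm.

\begin{theorem}
\label{thm:symm}
Let $0 < \eps \le 1$ and $m \ge m_0(\eps)$. Every normed space of dimension $d \ge m^{21\log\log m}$ has a $(1+\eps)$-symmetric subspace of dimension $m$.
\end{theorem}

Amir and Milman \cite{AmM} and Gowers \cite{Gow} constructed long, almost symmetric random block bases under additional hypotheses, such as a large average growth of the given vectors. For arbitrary spaces we know of no earlier bound beyond (b). We combine random blocks with James's blocking argument \cite{James} and two tools of Talagrand: his concentration inequality for convex sets \cite{Tal1}, and the selection argument from his proof of the Alon-Milman theorem \cite{Tal2}.

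By a \textsl{system} of size $n$ we mean vectors $x_1,\ldots,x_n \in \B$ with $\|x_i\| \ge 1$. Its \textsl{height} is
$$
	\max_{\|a\|_\infty \le 1} \Bigl\| \sum_{i=1}^n a_ix_i \Bigr\| .
$$
A system of height close to $1$ spans an almost isometric copy of $\ell_\infty^n$. So our aim is to reduce the height, unless a symmetric subspace turns up earlier.

\begin{lemma}
\label{lem:dichotomy}
Let $H \ge m \ge m_0(\eps)$. Consider a system of size $n \ge 16H$ and height at most $H$ such that
\begin{equation}
\label{modulus}
	\Bigl\| \sum_{i=1}^n a_ix_i \Bigr\| \ \le \ \omega
	\quad\text{whenever} \ \|a\|_\infty \le 2 \ \text{and} \ \|a\|_2 \le m .
\end{equation}
Then either $\B$ has a $(1+\eps)$-symmetric subspace of dimension $m$, or some subsystem of size at least $n/(2H)$ has height at most $170\,\omega/\eps$.
\end{lemma}

If (\ref{modulus}) fails for a good value of $\omega$, then short blocks with large norm exist, and these reduce the height as well. This leads to the key step.

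\begin{lemma}
\label{lem:round}
Let $m \ge m_0(\eps)$, and suppose that $\B$ has no $(1+\eps)$-symmetric subspace of dimension $m$. If $\B$ contains a system of size $n \ge m^7$ and height at most $h \le m^2$, then it contains a system of size at least $n/m^7$ and height at most $(510/\eps)\sqrt h$.
\end{lemma}

James's argument alone passes from $h$ to $\sqrt h$ at the price of passing from $n$ to $\sqrt n$. Here the size is merely divided by $m^7$, and the number of steps needed is of order $\log\log m$.

\section{The probabilistic step: A moment inequality for symmetric norms.}
\label{sec:symm}

Symmetry is not enough for our purpose, as $\ell_1^m$ shows. For $x \in \R^m$ let $x_1^* \ge \cdots \ge x_m^*$ be the ordered moduli of its components, and define $x^\# \in \R^m$ by
$$
	x_l^\# \ := \ \Bigl( \frac1l \sum_{i=1}^l (x_i^*)^2 \Bigr)^{1/2} .
$$

\begin{theorem}
\label{thm:Hardy}
Let $m$ be a power of $2$, and let $N$ be a symmetric norm on $\R^m$ such that
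\begin{equation}
\label{Hardy}
	N(x^\#) \ \le \ C_0\, N(x) \quad\text{for all} \ x \in \R^m .
\end{equation}
Then $(\R^m,N)$ satisfies inequality~(\ref{Nem}) with $K = 256\,C_0^2\log_2(2m)$.
\end{theorem}

The maximum norm satisfies (\ref{Hardy}) with $C_0 = 1$. In a symmetric space, only a polynomial loss of dimension is needed to reach this situation or a Euclidean one:

\begin{lemma}
\label{lem:dilation}
For large $m$, the space $\R^{m^9}$ with any symmetric norm has an $m$-dimensional subspace which is either $2$-isomorphic to $\ell_2^m$, or isometric to $\R^m$ with a symmetric norm satisfying (\ref{Hardy}) with $C_0 = 15$.
\end{lemma}

Theorem~\ref{thm:main}\,(i) is now immediate. Let $m_1$ be a large universal constant, and let $m'$ be the smallest power of $2$ with $m' \ge \max(m,m_1)$. For large $d$ the number $M := (m')^9$ satisfies $M^{21\log\log M} \le d$, because $9\cdot21 < 200$. Theorem~\ref{thm:symm} gives a $2$-symmetric subspace of dimension $M$. By Lemma~\ref{lem:dilation} and Theorem~\ref{thm:Hardy}, it contains an $m'$-dimensional subspace with $K \le 4\cdot256\cdot15^2\log_2(2m') \le C\log m$. Any $m$-dimensional subspace of the latter will do.

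\section{The counterexamples: Mixed norms on a tree.}
\label{sec:tree}

Index the coordinates of $\R^{b^L}$ by the leaves of the complete $b$-ary tree of depth $L$. The leaves have level $0$ and the root has level $L$. For $s \in (0,1]^L$ we put $[x]_{s,v} := |x_v|$ if $v$ is a leaf, and
$$
	[x]_{s,v} \ := \ \Bigl( \sum_{w \ \text{child of} \ v} [x]_{s,w}^{1/s_j} \Bigr)^{s_j}
	\quad\text{if $v$ has level} \ j \ge 1 .
$$
The value at the root is denoted by $[x]_s$. In both constructions $b := \lceil d^{1/L}\rceil$, and the required $d$-dimensional space is an arbitrary $d$-dimensional subspace of $\R^{b^L}$.

\subsection{Symmetric subspaces}

A single mixed norm shows that the iterated logarithm in Theorem~\ref{thm:symm} is necessary.

\begin{theorem}
\label{thm:nosymm}
Let $d$ be large, $L := \lfloor \frac12\log_2\log d\rfloor$ and $s_j := 2^{-j-1}$. Then $(\R^{b^L},[\,\cdot\,]_s)$ has no $\exp((\log d)^{1/3})$-symmetric subspace of dimension $d^{7/\log\log d}$ or more.
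\end{theorem}

\subsection{Nemirovski's inequality}
\label{subsec:space}

The space just described has $K \le C\log d$, so Theorem~\ref{thm:main}\,(ii) calls for a different one. We average mixed norms over their exponents, with Gaussian weights. Let $L$ be as in Theorem~\ref{thm:main}\,(ii), and put
$$
	\lambda := \log b , \qquad \eta := \frac1{20L} , \qquad
	\rho_j := \frac{\eta^j}{2} \quad (0 \le j \le L) , \qquad U := \lceil \lambda^{0.1}\rceil .
$$
For $u \in \{-U,\ldots,U\}^L$ let $s_j(u) := \rho_j + \lambda^{-1/2}u_j$. Our norm is
\begin{equation}
\label{norm}
	\|x\| \ := \ \sum_u \exp\bigl(-\lambda^{0.4}\|u\|_2^2\bigr) \, [x]_{s(u)} .
\end{equation}

Suppose that we keep each node of level $j-1$ with probability $e^{-t}$ and erase $x$ below the others. If $x$ is well spread at this level, then $[x]_s$ is multiplied by about $e^{-ts_j}$, and a different term of (\ref{norm}) becomes dominant. The next lemma says that this operation can be imitated in any large subspace, at many levels independently. For vectors $y_l$ and a set $I$ of labels we write, coordinatewise,
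$$
	Y_I \ := \ \Bigl( \sum_{l\in I} y_l^2 \Bigr)^{1/2} .
$$

\begin{lemma}
\label{lem:thinning}
Let $d$ be large, and let $E \ne \{0\}$ be a subspace of $\R^{b^L}$. There are a set $\Lambda \subset \{1,\ldots,L\}$ with $\dim E \le b^{|\Lambda|+0.9}$ and finitely many nonzero vectors $y_l \in E$, $l \in I_0$, with the following property: For every $t \in [0,\lambda^{0.95}]^\Lambda$ there is a set $I \subset I_0$ such that
$$
	\Bigl| \log \frac{[Y_I]_{s(u)}}{[Y_{I_0}]_{s(u)}} + \sum_{j\in\Lambda} t_js_j(u) \Bigr|
	\ \le \ \lambda^{0.05} \quad\text{for all} \ u .
$$
\end{lemma}

Each level in $\Lambda$ multiplies the number of terms which can be made dominant by a power of $\log d$. The outcome is a finite-dimensional relative of the asymptotic biorthogonal systems which occur in the distortion problem \cite{OS}.

\begin{theorem}
\label{thm:saturated}
Let $d$ be large, and let $E \subset \R^{b^L}$ have dimension $d^\alpha$ with $\alpha L > 1$. Then for some $n \ge 3(\log d)^{(\alpha L-1)/30}$ there are vectors $x_1,\ldots,x_n \in E$ and norms $N_1,\ldots,N_n$ such that
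$$
	\sum_{i=1}^n N_i \ \le \ \|\cdot\| , \qquad \|x_i\| = 1 , \qquad N_i(x_i) \ \ge \ 4/5 .
$$
\end{theorem}

For arbitrary signs we obtain
$$
	\Bigl\| \sum_{i=1}^n \pm x_i \Bigr\|
	\ \ge \ \sum_{i=1}^n \Bigl( N_i(x_i) - \sum_{k\ne i} N_i(x_k) \Bigr) \ \ge \ \frac{3n}{5} .
$$
Taking $X_i = \epsilon_ix_i$ in (\ref{Nem}) gives $K(E) \ge 9n/25$. This proves Theorem~\ref{thm:main}\,(ii), which is trivial when $\alpha L \le 1$.

\begin{remark}
Choose linear functionals $f_i$ on $E$ with $|f_i| \le N_i$ and $f_i(x_i) \ge 4/5$. All sums $\sum_i \pm f_i$ have norm at most $1$, so the cotype~2 constant of $E^*$ is at least $\frac45\sqrt n$. Milman had asked whether every space has a quotient of proportional dimension with bounded cotype~2 constant. The negative answer in \cite{SzT} covers quotients of dimension $d^\alpha$ with $\alpha > 1/2$. We see that it persists for every $\alpha > 0$.
\end{remark}

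\section{Comparisons.}
\label{sec:comp}

Our findings may be expressed in terms of
$$
	K^*(d,m) \ := \ \sup_{\dim\B = d} \ \inf_{E\subset\B,\ \dim E = m} K(E) .
$$
For proportional dimension, standard tools show that the examples in (c) are essentially the worst possible.

\begin{proposition}
\label{prop:half}
Every normed space of dimension $d \ge 2$ has a subspace $E$ with $\dim E \ge d/2$ and $K(E) \le C\sqrt d\log d$.
\end{proposition}

Table~\ref{tab} lists the bounds for large $d$. Its second row was previously available for $m \le \exp(c\sqrt{\log d})$. Its third row is new for $\alpha \le 1/2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|}
\hline
Range of $m$ & $K^*(d,m)$ \\
\hline\hline
$m \le c\log d$ & at most $4$ \\
\hline
$(\log d)^5 \le m \le d^{1/(200\log\log d)}$ & between $c\log m$ and $C\log m$ \\
\hline
$m = d^\alpha$, \ $\alpha > 0$ fixed & at least $(\log d)^{c\alpha\log\log d/\log\log\log d}$ \\
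\hline
$m = \lfloor d/2\rfloor$ & between $c\sqrt d$ and $C\sqrt d\log d$ \\
\hline
\end{tabular}
\caption{The best constant on an $m$-dimensional subspace, in the worst case.}
\label{tab}
\end{table}

Two questions are left open. We do not know whether the factor $\log\log\log d$ between the two parts of Theorem~\ref{thm:main} can be removed. Nor do we know whether $K^*(d,d^\alpha)$ grows like a power of $d$ for fixed $\alpha \le 1/2$.

\section{Proofs.}
\label{sec:proofs}

We use the following known facts. In them, $g$ denotes a standard Gaussian vector.

\smallskip\noindent
\textbf{(F1)} (Dvoretzky-Rogers; see \cite{Pis}.) Every $d$-dimensional normed space contains $\lceil d/2\rceil$ vectors with $\|x_i\| \ge 1$ and $\|\sum_i a_ix_i\| \le 2\|a\|_2$ for all $a$.

\smallskip\noindent
\textbf{(F2)} (Dvoretzky-Milman; see \cite{Pis}.) If $\|\cdot\| \le \beta\|\cdot\|_2$ on $\R^d$, then some subspace of dimension at least $c(\Ex\|g\|/\beta)^2$ is $2$-isomorphic to a Euclidean space.

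\smallskip\noindent
\textbf{(F3)} (Talagrand \cite{Tal1}.) If $Z \in [-1,1]^n$ has independent components and $A \subset [-1,1]^n$ is convex, then $\Pr(Z\in A)\Pr({\rm dist}_2(Z,A) \ge t) \le e^{-t^2/16}$ for $t>0$.

\smallskip\noindent
\textbf{(F4)} (Symmetrization; see \cite[Proposition 9.11]{LT}.) If $\Ex\|\sum_i\epsilon_ix_i\|^2 \le T^2\sum_i\|x_i\|^2$ for all finite sequences in $\B$, then $K(\B) \le 4T^2$.

\subsection{Proofs for Section~\ref{sec:blocking}}

In this subsection $\delta := \eps/7$, so that $(1+\delta)/(1-3\delta) \le 1+\eps$.

\paragraph{Proof of Lemma~\ref{lem:dichotomy}.}
Let $F(z) := \|\sum_i z_ix_i\|$, let $Z \in [-1,1]^n$ have independent components, and let $M$ be a median of $F(Z)$. By (\ref{modulus}), for $s \ge 1$ and $z,z' \in [-1,1]^n$,
$$
	\|z-z'\|_2 \le sm \quad\text{implies}\quad |F(z)-F(z')| \le s\omega .
$$
We apply (F3) to the convex sets $\{F \le M\}$ and $\{F < M - s\omega\}$ and get $\Pr(|F(Z)-M| > s\omega) \le 4e^{-s^2m^2/16}$. Integration gives $|\Ex F(Z) - M| \le 2\omega$ for $m \ge 4$. Hence
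\begin{equation}
\label{conc}
	\Pr\bigl( |F(Z) - \Ex F(Z)| > 3\omega \bigr) \ \le \ 4e^{-m^2/16} .
\end{equation}
Let $\xi_1,\ldots,\xi_n$ be independent and uniformly distributed on the $2m$ signed standard basis vectors of $\R^m$. For $a \in \R^m$ put
$$
	Ta := \sum_{i=1}^n \langle a,\xi_i\rangle x_i , \qquad N(a) := \Ex\|Ta\| , \qquad \psi := N(1,0,\ldots,0) .
$$
Then $N$ is a symmetric norm, and $N(a) \ge \psi\|a\|_\infty$.

Suppose first that $\psi \ge 3\omega/\delta$. If $N(a) = 1$, then (\ref{conc}) with $Z_i = \langle a,\xi_i\rangle/\|a\|_\infty$ shows that $|\,\|Ta\|-1| \le \delta$ outside an event of probability $4e^{-m^2/16}$. The unit sphere of $N$ has a $\delta$-net with at most $(3/\delta)^m$ points. For $m \ge m_0(\eps)$, some realization of $T$ satisfies the last inequality on the entire net. Approximation by points of the net yields
$$
	\frac{1-3\delta}{1-\delta}\,N(a) \ \le \ \|Ta\| \ \le \ \frac{1+\delta}{1-\delta}\,N(a)
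	\quad\text{for all} \ a .
$$
So the range of $T$ is $(1+\eps)$-symmetric.

Now suppose that $\psi < 3\omega/\delta$. Let $\chi_i \in \{0,1\}$ be independent with mean $1/H$, and select those $x_i$ with $\chi_i = 1$. The height of this subsystem is $\sup_f\sum_i\chi_i|f(x_i)|$, where $f$ runs through the dual unit ball. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, its expectation is at most
$$
	1 + 2\Ex\sup_f\Bigl|\sum_i\epsilon_i\chi_i|f(x_i)|\Bigr|
	\ \le \ 1 + 4\Ex\Bigl\|\sum_i\epsilon_i\chi_ix_i\Bigr\|
	\ \le \ 1+4\psi \ \le \ 85\,\omega/\eps .
$$
Here we used that $1/H \le 1/m$, that Rademacher averages increase with the index set, and that $\omega \ge 2$. The height therefore exceeds $170\,\omega/\eps$ with probability at most $1/2$. By Chebyshev's inequality, fewer than $n/(2H)$ vectors are selected with probability at most $4H/n \le 1/4$. \hfill$\Box$

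\paragraph{Proof of Lemma~\ref{lem:round}.}
As long as possible, remove from the system a set $J$ of at most $m^6$ vectors for which $\|\sum_{i\in J}a_ix_i\| \ge \sqrt h$ with some $|a_i| \le 1$.

If at least half of the vectors get removed, we have found at least $n/(2m^6)$ such sums with disjoint index sets. After division by $\sqrt h$ they form a system of height at most $\sqrt h$.

Otherwise we consider the remaining vectors. If $\|a\|_\infty \le 2$ and $\|a\|_2 \le m$, then at most $m^6$ components of $a$ exceed $m^{-2}$ in modulus. These contribute at most $2\sqrt h$ to $\|\sum_ia_ix_i\|$, and the others at most $m^{-2}h \le 1$. So (\ref{modulus}) holds with $\omega = 3\sqrt h$, and we apply Lemma~\ref{lem:dichotomy} with $H = m^2$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:symm}.}
Assume that there is no such subspace. We apply Lemma~\ref{lem:dichotomy} to the $n = \lceil d/2\rceil$ vectors from (F1), with $H = 2\sqrt n$ and $\omega = 2m$. This gives a system of size at least $\sqrt d/6$ and height at most $340\,m/\eps \le m^2$.

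Put $A := 510/\eps \le m$. We apply Lemma~\ref{lem:round} $k := \lceil\log_2\log_2m\rceil+1$ times. The height stays at most $m^2$ and ends up at most $A^2m^{2^{1-k}} \le 2A^2$. Since $7k \le 10.1\log\log m+18$, the size is still at least $m^{0.4\log\log m-19}$.

We finish with James's argument. Split a system of size $n^2$ and height at most $h$ into $n$ subsystems of size $n$. Either one of them has height at most $\sqrt h$, or each contains a signed sum of norm greater than $\sqrt h$, and we divide these sums by $\sqrt h$. In both cases we get a system of size $n$ and height at most $\sqrt h$. A number $J = J(\eps)$ of such steps reduces the height from $2A^2$ to $1+\delta$. For $m \ge m_0(\eps)$ our system has at least $m^{2^J}$ members, so we arrive at a system $x_1,\ldots,x_m$ of height at most $1+\delta$. If $|a_l| = \|a\|_\infty = 1$, then
$$
	1+\delta \ \ge \ \Bigl\|\sum_ia_ix_i\Bigr\|
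	\ \ge \ 2\|x_l\| - \Bigl\|a_lx_l - \sum_{i\ne l}a_ix_i\Bigr\| \ \ge \ 1-\delta .
$$
Thus the span is $(1+\eps)$-isomorphic to $\ell_\infty^m$, a contradiction. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:symm}}

\paragraph{Proof of Theorem~\ref{thm:Hardy}.}
Let $m = 2^p$. For $0 \le k \le p$ put $A_k(x) := (x^\#_{2^k})^2$, which is nonincreasing in $k$, and let $\mathbf 1_k \in \R^m$ be the indicator of $\{1,\ldots,2^k\}$. The norm $\Psi(a) := N(\max_k|a_k|\mathbf 1_k)$ on $\R^{p+1}$ is invariant under sign changes, and hence so is its John ellipsoid. Thus there are $w_k > 0$ with
$$
	\Psi(a)^2 \ \le \ \sum_{k=0}^pw_ka_k^2 \ \le \ (p+1)\Psi(a)^2 .
$$
Since $\max_k A_k(x)^{1/2}\mathbf 1_k \le x^\#$, assumption (\ref{Hardy}) gives
\begin{equation}
\label{John1}
	\sum_{k=0}^pw_kA_k(x) \ \le \ (p+1)C_0^2N(x)^2 .
\end{equation}
Write $\min_{k'\ge k}w_{k'} = \gamma_0+\cdots+\gamma_k$ with $\gamma_j \ge 0$. We claim that
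\begin{equation}
\label{John2}
	N(x)^2 \ \le \ \frac{32}{3}\sum_{j=0}^p\gamma_jA_j(x) .
\end{equation}
For each integer $r$ with $2^r < \|x\|_\infty$, let $k(r)$ be the least $k$ such that at most $2^k$ components of $x^*$ exceed $2^r$. Let $k'(r)$ minimize $w_{k'}$ over $k' \ge k(r)$. Then $x^* \le \sup_r2^{r+1}\mathbf 1_{k'(r)}$, whence
$$
	N(x)^2 \ \le \ \sum_r4^{r+1}w_{k'(r)} \ = \ \sum_j\gamma_j\sum_{r:\,k(r)\ge j}4^{r+1} .
$$
If $k(r) \ge j$, more than $2^{j-1}$ components exceed $2^r$, so $4^r \le 2A_j(x)$. Summing the geometric series proves (\ref{John2}).

Now let $G := \sum_i\epsilon_ix_i$ and $\sigma_l^2 := \Ex G_l^2$. We may assume that $\sigma_1 \ge \cdots \ge \sigma_m$. Fix $j$ and put $V := \sum_{k\ge j}A_k(\sigma)$. For $k \ge j$ and $2^k < l \le 2^{k+1}$ we have $\sigma_l^2 \le A_k(\sigma) \le V/(k-j+1)$. Integrating Hoeffding's bound $\Pr(G_l^2 > t) \le 2\exp(-t/(2\sigma_l^2))$, we find that $\Ex(G_l^2-4V)_+ \le 4Ve^{-2(k-j+1)}$. Consequently,
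\begin{eqnarray*}
	\Ex A_j(G)
	& \le & 2^{-j}\sum_{l\le2^j}\sigma_l^2 + 4V + 2^{-j}\sum_{l>2^j}\Ex(G_l^2-4V)_+ \\
	& \le & 5V + 4V\sum_{i\ge0}2^ie^{-2(i+1)} \ \le \ 6V .
\end{eqnarray*}
Together with (\ref{John2}) this yields
$$
	\Ex N(G)^2 \ \le \ 64\sum_j\gamma_j\sum_{k\ge j}A_k(\sigma) \ \le \ 64\sum_kw_kA_k(\sigma) .
$$
As $2^kA_k(x)$ is the largest sum of $2^k$ squared components of $x$, we have $A_k(\sigma) \le \sum_iA_k(x_i)$. The theorem follows from (\ref{John1}) and (F4). \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lem:dilation}.}
Normalize the norm so that the standard basis vectors have norm $1$, and put $\phi := \|(1,\ldots,1)\|$. Any $f$ in the dual unit ball satisfies $\|f\|_2^2 \le \|f\|_\infty\|f\|_1 \le \phi$, while $\Ex\|g\| \ge \sqrt{2/\pi}\,\phi$. If $\phi \ge m^2$, the first alternative follows from (F2).

Otherwise let $J := m^8 \ge \phi^4$. For $a \in \R^m$ define
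$$
	N(a) \ := \ \bigl\| (a_i\,j^{-1/4})_{i\le m,\,j\le J} \bigr\| \ \ge \ \|a\|_\infty .
$$
This is a symmetric norm. Following Boyd \cite{Boyd}, we derive (\ref{Hardy}) from a bound for the dilations $D_na := (a^*_{\lceil l/n\rceil})_{l\le m}$. The array defining $N(D_na)$ consists of the numbers $a_i^*j^{-1/4}$, with each pair $(i,j)$ occurring at most $n$ times. For $j \le J/n$ we match these occurrences with the positions $(i,j')$, $n(j-1) < j' \le nj$. This shows that they contribute at most $n^{1/4}N(a)$. The entries with $j > J/n$ contribute at most $\phi\,(n/J)^{1/4}\|a\|_\infty$. Hence $N(D_na) \le 2n^{1/4}N(a)$.

Splitting the sum that defines $a_l^\#$ into the ranges $2^{-k-1}l < i \le 2^{-k}l$ gives $a^\# \le \sum_{k\ge0}2^{-k/2}D_{2^{k+1}}a$. So (\ref{Hardy}) holds with the constant $2^{5/4}/(1-2^{-1/4}) < 15$. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:tree}}

Throughout, $d$ is large and $\mu := (\log b)^2$. We begin with three elementary observations.

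First, $[x]_s$ is a monotone norm of the numbers $[x]_{s,v}$ with $v$ at level $j$. This norm has the value $1$ at the standard basis vectors and $b^{s_{j+1}+\cdots+s_L}$ at $(1,\ldots,1)$. In particular,
\begin{equation}
\label{root}
	\max_v\,[x]_{s,v} \ \le \ [x]_s \ \le \ b^{s_{j+1}+\cdots+s_L}\max_v\,[x]_{s,v} .
\end{equation}
Second, for any monotone norm $N$ on $\R^{b^L}$,
\begin{equation}
\label{Khin}
	\tfrac12N(Y_I) \ \le \ \Ex N\Bigl(\sum_{l\in I}\epsilon_ly_l\Bigr) \ \le \ \mu N(Y_I) .
\end{equation}
The left side follows from the inequalities of Khintchine and Jensen. For the right side, the largest coordinatewise ratio of $|\sum_l\epsilon_ly_l|$ to $Y_I$ has mean at most $\sqrt{2\log(2b^L)} \le \mu$.

Third, let $W$ be a sum of independent variables with values in $[0,1]$. Then $\Ex e^W \le e^{2\Ex W}$ and $\Ex e^{-W} \le e^{-\Ex W/2}$, so
\begin{equation}
\label{Chernoff}
	W \le 2\Ex W+\mu/2 \quad\text{and}\quad \Ex W \le 2W+\mu
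\end{equation}
with probability at least $1-2e^{-\mu/2}$. Up to $d^2$ such statements therefore hold simultaneously with probability tending to $1$.

\paragraph{Proof of Theorem~\ref{thm:nosymm}.}
We omit the subscript $s$ and put $s_0 := 1/2$. Note that $s_{j+1}+\cdots+s_L \le s_j$. Since $2 \le 1/s_1 \le 1/s_2 \le \cdots$, induction over the levels gives
\begin{equation}
\label{lattice}
	\Bigl(\sum_{l\in I}[y_l]_v^{1/s_j}\Bigr)^{s_j} \ \le \ [Y_I]_v \ \le \ \Bigl(\sum_{l\in I}[y_l]_v^2\Bigr)^{1/2}
\end{equation}
for arbitrary vectors $y_l$ and each node $v$ of level $j$.

Let $M := b^5 \le d^{7/\log\log d}$ and $D := \exp((\log d)^{1/3})$. If the theorem fails, there are $y_1,\ldots,y_M$ and a symmetric norm $N$ with $N(a) \le [\sum_la_ly_l] \le DN(a)$. Let $\phi(n)$ be the $N$-norm of an indicator of $n$ coordinates. By (\ref{Khin}),
\begin{equation}
\label{fund}
	\phi(|I|)/\mu \ \le \ [Y_I] \ \le \ 2D\phi(|I|) .
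\end{equation}
Put $\Phi := \max_{|I|=b^2}[Y_I]$. We split the labels into $b^3$ sets of size $b^2$ and apply the right half of (\ref{lattice}) to their square functions. This gives $\phi(M) \le \mu b^{3/2}\Phi$. Hence $\sum_l[y_l]_v \le D\phi(M) \le D\mu b^{3/2}\Phi$ at every leaf $v$.

Call the label $l$ \textsl{heavy} at a node $v$ of level $j$ if $[y_l]_v > \theta_j := b^{-2s_j}\Phi$, and \textsl{light} otherwise. By (\ref{lattice}), fewer than $b^2$ labels are heavy at any node. Let $I$ contain each label independently with probability $b^{-3}$. With probability tending to $1$:
\begin{itemize}
\item $|I| \ge b^2/2$, and no label in $I$ is heavy at the root.
\item For each node, at most $\mu$ labels in $I$ are heavy at one or more of its children.
\item At each leaf $v$, the sum of $[y_l]_v^2/\theta_0^2$ over the light labels in $I$ is at most $\mu$.
\end{itemize}
The last two statements follow from (\ref{Chernoff}), the expectations being at most $1$ and $D\mu b^{-1/2} \le 1$, respectively.

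Write $y_l = \sum_{j=0}^Ly_l^{(j)}$ for $l \in I$, assigning each leaf to the lowest level $j$ at which $l$ is light on the path from this leaf to the root. For $j\ge1$, only labels which are light at a node $v$ of level $j$ and heavy at one of its children contribute to $Y_I^{(j)}$ below $v$. So $[Y_I^{(j)}]_v \le \mu\theta_j$, and by the third statement this also holds for $j=0$. Now (\ref{root}) gives
$$
	[Y_I] \ \le \ \sum_{j=0}^L\mu\theta_jb^{s_j} \ \le \ (L+1)\mu b^{-s_L}\Phi .
$$
On the other hand, (\ref{fund}) implies $\Phi \le 2D\phi(b^2) \le 4D\phi(|I|) \le 4D\mu[Y_I]$. Thus $b^{s_L} \le 4(L+1)\mu^2D$. This is false, since $b^{s_L} \ge \exp(\sqrt{\log d}/(2L))$. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lem:thinning}.}
Put $\delta := 4\eta$, $\kappa := \exp(-\lambda^{0.98})$ and $Q := \exp(\lambda^{0.7})$. Our choice of $L$ ensures that $L \le \log\lambda$ and $\eta^{L+1} \ge \lambda^{-0.01}$. Hence, for $0 \le j \le L$,
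\begin{equation}
\label{param}
	\sum_{i>j}\rho_i \le 2\eta\rho_j , \qquad
	\mu^2b^{-2\eta\rho_j} \le \kappa , \qquad
	2\mu^{2/\rho_j} \le b^\delta .
\end{equation}
Each $s = s(u)$ has positive components with sum at most $1$, and $b^{\sum_j|s_j-\rho_j|} \le Q$. So $[\,\cdot\,]_s$ and $[\,\cdot\,]_\rho$ differ by a factor of at most $Q$.

We say that a node \textsl{meets} a vector if the vector is nonzero at some leaf below it. Suppose that each node of level $j-1$ meets at most $\mu$ of the vectors $z_i$, and let $Z := (\sum_iz_i^2)^{1/2}$. At such a node $w$ we have $\max_i[z_i]_{s,w} \le [Z]_{s,w} \le \mu\max_i[z_i]_{s,w}$. Summing over the children of a node $v$ of level $j$, we obtain
\begin{equation}
\label{overlap}
	\mu^{-1}\Bigl(\sum_i[z_i]_{s,v}^{1/s_j}\Bigr)^{s_j} \ \le \ [Z]_{s,v}
	\ \le \ \mu\Bigl(\sum_i[z_i]_{s,v}^{1/s_j}\Bigr)^{s_j} .
\end{equation}
For $j = 0$ and $s_0 = 1/2$ this is true without any assumption.

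\smallskip\noindent
\textsl{Step 1: Setting up the construction.}
By (F1), applied to $(E,\|\cdot\|_\infty)$, there are at least $\frac12\dim E$ vectors $y_l \in E$ with $\|y_l\|_\infty \ge 1$ and $\sum_ly_l^2 \le 4$ coordinatewise. We scale them down so that $[y_l]_\rho = 1$.

With each $y_l$ we keep a copy $y_l'$, some of whose coordinates will be erased. The square functions of the copies are denoted by $Y_I'$. The labels are organized in disjoint \textsl{blocks}, initially singletons, and a node meets the block $B$ if it meets $Y_B'$. Blocks may be discarded, merged or \textsl{shrunk}. The latter means that all $y_l$ and $y_l'$ with $l \in B$ are multiplied by a common factor in $(0,1]$.

We call $[Y_B']_\rho$ the norm of $B$. For $j = 0,\ldots,L$ we shall construct a collection $\mathcal C_j$ of blocks such that, at the moment of its completion,
\begin{quote}
all blocks in $\mathcal C_j$ have the same norm $\nu_j > 0$, and each node of level $j$ meets at most $\mu$ of them.
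\end{quote}
In a collection of blocks with common norm $\nu$, the \textsl{weight} of $B$ at a node $v$ of level $j$ is
$$
	w_B(v) \ := \ \bigl([Y_B']_{\rho,v}/\nu\bigr)^{1/\rho_j} \ \in \ [0,1] ,
$$
and the \textsl{load} of $v$ is $\sum_Bw_B(v)$.

\smallskip\noindent
\textsl{Step 2: Making the loads small.}
We first form a collection $\mathcal D_j$ with a common norm $\nu_j^*$ in which all loads at level $j$ are at most $b^\delta$. For $j = 0$ the singletons will do, with $\nu_0^* = 1$.

For $j \ge 1$ we start from $\mathcal C_{j-1}$. As long as some load at level $j$ exceeds $b^\delta$, choose a node with maximal load and remove all blocks meeting it. The removed set is called a \textsl{cluster}. It has at most $b\mu$ members. The successive maximal loads are nonincreasing and lie in $(b^\delta,b\mu]$. If at least half of the blocks remain at the end, they form $\mathcal D_j$, and $\nu_j^* := \nu_{j-1}$.

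Otherwise we put $j$ into $\Lambda$. There are at least $|\mathcal C_{j-1}|/(2b\mu)$ clusters. For some $W \ge b^\delta$, at least a fraction $1/\mu$ of them were removed at a load in $[W,2W]$. We keep only the blocks in these clusters. All of them were present when the first of these clusters was removed, so together they put a load of at most $2W$ on each node.

Merge each of these clusters into a single block. By (\ref{overlap}) its norm is at least
$$
	\nu_j^* \ := \ \mu^{-1}W^{\rho_j}\nu_{j-1} ,
$$
and we shrink it to this value. The resulting collection is $\mathcal D_j$. By (\ref{overlap}) again, the weight of a merged block is at most $\mu^{2/\rho_j}/W$ times the sum of the old weights of its parts. So the new loads are at most $2\mu^{2/\rho_j} \le b^\delta$. From (\ref{param}) and $W \ge b^{4\eta}$ we also get
\begin{equation}
\label{spread}
	\nu_{j-1}\,b^{2\eta\rho_j} \ \le \ \kappa\nu_j^* \quad\text{for} \ j\in\Lambda .
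\end{equation}
In both cases, each node of level $j-1$ meets at most $\mu$ blocks of $\mathcal D_j$.

\smallskip\noindent
\textsl{Step 3: Making the overlaps small.}
There is a subcollection of at least $b^{-2\delta}|\mathcal D_j|/16$ blocks such that
\begin{equation}
\label{sub}
	\sum_B\min\bigl(1,b^\delta w_B(v)\bigr) \ \le \ \mu
	\quad\text{for all $v$ of level} \ j .
\end{equation}
Indeed, if $b^{-2\delta}|\mathcal D_j| < 16$, a single block suffices. Otherwise keep each block independently with probability $b^{-2\delta}$. The sums in (\ref{sub}) then have expectation at most $1$, and we apply (\ref{Chernoff}) and Chebyshev's inequality.

For each block $B$ of this subcollection, erase the vectors $y_l'$, $l \in B$, below all nodes $v$ of level $j$ with $w_B(v) < b^{-\delta}$. By (\ref{sub}), each node of level $j$ now meets at most $\mu$ blocks. Let $R_j$ be the square function of all parts just erased. By (\ref{sub}) and (\ref{overlap}), $[R_j]_{\rho,v} \le \mu(\mu b^{-\delta})^{\rho_j}\nu_j^*$. So (\ref{root}) and (\ref{param}) give
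$$
	[R_j]_\rho \ \le \ \mu^2b^{-2\eta\rho_j}\nu_j^* \ \le \ \kappa\nu_j^* .
$$
Each block thus retains a norm of at least $\nu_j := (1-\kappa)\nu_j^*$. We shrink it to this value and obtain $\mathcal C_j$.

\smallskip\noindent
\textsl{Step 4: Counting.}
The root meets every block, so $|\mathcal C_L| \le \mu$. Collecting the losses in Steps 2 and 3, and using $2\delta(L+1) \le 0.8$, we find
$$
	\dim E \ \le \ 2\mu\,b^{|\Lambda|}\bigl(32\mu^2b^{2\delta}\bigr)^{L+1} \ \le \ b^{|\Lambda|+0.9} .
$$
Let $I_0$ be a block of $\mathcal C_L$. From now on $y_l$ and $y_l'$ denote the final vectors, so $[Y_{I_0}']_\rho = \nu_L$. Since always $\nu_j^* \ge \nu_{j-1}$, we have $\nu_j^* \le (1-\kappa)^{-L-1}\nu_L \le 2\nu_L$. Shrinking only decreases the parts erased earlier. Hence $Y_I' \le Y_I \le Y_I'+\sum_jR_j$ for $I \subset I_0$, and
\begin{equation}
\label{erased}
	[Y_I']_s \ \le \ [Y_I]_s \ \le \ [Y_I']_s + 2(L+1)Q\kappa\nu_L
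	\quad\text{for all} \ s = s(u) .
\end{equation}

\smallskip\noindent
\textsl{Step 5: Thinning.}
Let $J \subset I_0$ and $j \in \Lambda$. The set $I_0$ is a union of blocks $B \in \mathcal C_{j-1}$. The vectors $z_B := Y'_{B\cap J}$ satisfy $[z_B]_s \le \theta := Q\nu_{j-1}$, and each node of level $j-1$ meets at most $\mu$ of them. Keep each $B$ independently with probability $e^{-t_j}$, and let $J'$ consist of the labels of $J$ in the blocks kept. For $s = s(u)$ and $v$ of level $j$ put
$$
	W \ := \ \sum_{B \ \text{kept}}\bigl([z_B]_{s,v}/\theta\bigr)^{1/s_j} .
$$
By (\ref{overlap}), $[Y'_{J'}]_{s,v}$ is within a factor $\mu$ of $\theta W^{s_j}$, and $e^{-t_js_j}[Y_J']_{s,v}$ is within a factor $\mu$ of $\theta(\Ex W)^{s_j}$. Fix a realization such that (\ref{Chernoff}) holds for all $u$ and $v$. Then each of $[Y'_{J'}]_{s,v}$ and $e^{-t_js_j}[Y_J']_{s,v}$ is at most $2\mu^2$ times the other plus $\mu^2\theta$.

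Passing to the root, the same is true of $[Y'_{J'}]_s$ and $e^{-t_js_j}[Y_J']_s$, now with the additive term
$$
	\mu^2\theta\,b^{s_{j+1}+\cdots+s_L} \ \le \ \mu^2Q^2\nu_{j-1}b^{2\eta\rho_j}
	\ \le \ 2\mu^2Q^2\kappa\nu_L \ \le \ \exp(-\lambda^{0.97})\,\nu_L ,
$$
by (\ref{spread}). So these two quantities agree within a factor $4\mu^2$, provided that the second is at least $\exp(-\lambda^{0.96})\nu_L$.

Starting with $J = I_0$, we perform this operation once for each $j \in \Lambda$. The proviso holds at each step by induction, because
$$
	(4\mu^2)^{-L}\exp\Bigl(-\sum_{j\in\Lambda}t_js_j\Bigr)[Y'_{I_0}]_s
	\ \ge \ (4\mu^2)^{-L}e^{-\lambda^{0.95}}Q^{-1}\nu_L \ \ge \ \exp(-\lambda^{0.96})\,\nu_L .
$$
Call the final set $I$. By this lower bound and (\ref{erased}), dropping the primes changes $[Y_I']_s$ and $[Y'_{I_0}]_s$ by factors between $1$ and $2$. The total error in the logarithm is at most $L\log(4\mu^2)+\log2 \le \lambda^{0.05}$. \hfill$\Box$

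\paragraph{Proof of Theorem~\ref{thm:saturated}.}
Take $\Lambda$ and the vectors $y_l$ from Lemma~\ref{lem:thinning}, and let $r := |\Lambda|$. Since $b \le 2d^{1/L}$, we have $d^\alpha \le b^{r+0.9} \le d^{(r+1)/L}$. So $r \ge \alpha L-1 > 0$.

For $x \ne 0$ the function $s \mapsto \log[x]_s$ is convex. This follows by induction over the levels, since $(s_j,f) \mapsto s_j\log\sum_w\exp(f_w/s_j)$ is convex and nondecreasing in each $f_w$. Moreover, $\log[x]_s$ increases in each $s_j$ at a rate between $0$ and $\lambda$. Put $\gamma := \lambda^{0.4}$, and for $z \in \{-U,\ldots,U\}^\Lambda$ define
$$
	G(z) \ := \ \max\bigl\{\log[Y_{I_0}]_{s(u)}-\gamma\|u\|_2^2 \ : \ u|_\Lambda = z\bigr\} .
$$
Then $G(z)+\gamma\|z\|_2^2$ is convex along each coordinate, with increments in $[0,\lambda^{1/2}]$.

Let $\tau$ be uniformly distributed on $[0,\lambda^{0.45}]^\Lambda$. We say that $z$ \textsl{wins} if it maximizes $G(z)-\langle\tau,z\rangle$. A winner has $|z_j| < U$ for all $j$. Otherwise a unit step of $z_j$ towards $0$ would gain at least $\gamma(2U-1)-\lambda^{1/2} > 0$. So if $z$ wins, then with the standard basis vectors $e_j$,
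$$
	G(z+e_j)-G(z) \ \le \ \tau_j \ \le \ G(z)-G(z-e_j) \quad\text{for all} \ j\in\Lambda .
$$
By convexity these intervals have length at most $2\gamma$. Any given $z$ therefore wins with probability at most $(2\lambda^{-0.05})^r$.

We say that $z$ wins \textsl{clearly} if it beats every other point by more than $\lambda^{0.1}$. We argue as in the isolation lemma of \cite{MVV}. Fix $j \in \Lambda$ and all coordinates of $\tau$ except $\tau_j$. For $|k| \le U$, the maximum of $G(z)-\langle\tau,z\rangle$ subject to $z_j = k$ is an affine function of $\tau_j$ with slope $-k$. If there is no clear winner, then for some $j$ two of these functions differ by at most $\lambda^{0.1}$. This has probability at most
$$
	L(2U+1)^2\cdot2\lambda^{0.1}/\lambda^{0.45} \ \le \ 1/2 .
$$
Hence the number $n$ of points which win clearly for some $\tau$ satisfies
$$
	n \ \ge \ \tfrac12\bigl(\lambda^{0.05}/2\bigr)^r \ \ge \ 3(\log d)^{r/30} ,
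$$
where we used $r \ge 1$ and $\lambda \ge (\log d)/L$.

Let $N_z$ be the part of the sum (\ref{norm}) with $u|_\Lambda = z$. These are monotone norms with $\sum_zN_z = \|\cdot\|$. Suppose that $z$ wins clearly for $\tau$, and let $I$ be given by Lemma~\ref{lem:thinning} for $t := \lambda^{1/2}\tau$. Since $\sum_jt_js_j(u) = \sum_jt_j\rho_j+\langle\tau,u|_\Lambda\rangle$, we get
$$
	\frac{N_z(Y_I)}{\sum_{z'\ne z}N_{z'}(Y_I)}
	\ \ge \ (2U+1)^{-L}\exp\bigl(\lambda^{0.1}-2\lambda^{0.05}\bigr) \ > \ 8\mu .
$$
By (\ref{Khin}), the random vector $x := \sum_{l\in I}\epsilon_ly_l \in E$ satisfies
$$
	\Ex\Bigl(N_z(x)-4\sum_{z'\ne z}N_{z'}(x)\Bigr) \ > \ 0 .
$$
So $N_z(x) > \frac45\|x\|$ for some choice of signs, and it remains to normalize $x$. \hfill$\Box$

\subsection{Proof for Section~\ref{sec:comp}}

\paragraph{Proof of Proposition~\ref{prop:half}.}
We use two results which can be found in \cite{Pis}. By the theorems of Figiel, Tomczak-Jaegermann and Pisier on the $\ell$-position, $\B$ can be identified with $\R^d$ so that $\Ex\|g\|^2 = d$ and the dual norm satisfies $\Ex\|g\|_* \le C\sqrt d\log d$. By the low $M^*$-estimate, there is a subspace $E$ with $\dim E \ge d/2$ on which
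$$
	\|x\|_2 \ \le \ Cd^{-1/2}\Ex\|g\|_*\,\|x\| \ \le \ R\|x\| , \qquad R := C\log d .
$$
Let $x_1,\ldots,x_n \in E$ with $\sum_i\|x_i\|^2 = 1$, and put $Ta := \sum_ia_ix_i$. Then $\|Ta\| \le \|a\|_2$, and $T$ has Hilbert-Schmidt norm at most $R$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $T^\top T$ with eigenvalues above $R/\sqrt d$. Its rank is at most $R\sqrt d$. For a standard Gaussian vector $g' \in \R^n$ we thus have $\Ex\|TPg'\|^2 \le R\sqrt d$.

The covariance of $T(g'-Pg')$ is at most $R/\sqrt d$ times the identity. Jensen's inequality therefore gives $\Ex\|T(g'-Pg')\|^2 \le (R/\sqrt d)\Ex\|g\|^2 = R\sqrt d$. Hence
$$
	\Ex\Bigl\|\sum_i\epsilon_ix_i\Bigr\|^2 \ \le \ \frac\pi2\,\Ex\|Tg'\|^2 \ \le \ 2\pi R\sqrt d ,
$$
and (F4) completes the proof. \hfill$\Box$

\end{document}
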